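# A SHORT CONVERGENCE PROOF FOR THE POSITIVE-DEFINITE AND SKEW-HERMITIAN SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Golub, Lu, and Yin showed that the positive-definite and skew-Hermitian splitting (PSS) iteration for a positive-definite linear system converges for every positive shift. They also bounded its spectral radius by the norm of the Cayley transform of the positive-definite splitting matrix. We derive their whole theorem in a few lines from one classical identity, the expansion of a difference of two squared norms. The proof needs neither a lemma on unitary matrices nor a similarity transformation, and it does not use the theorem that spectral radius less than one implies convergence. Its ingredients are known; the simplification lies in the steps that are removed.

**Key words.** positive-definite matrix, skew-Hermitian matrix, splitting iteration method, Cayley transform, unconditional convergence

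**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

This note concerns the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1}$$

in which $A$ is *positive definite*, meaning that $\operatorname{Re}(z^*Az)>0$ for all $z\ne0$. Such a matrix need not be Hermitian. It is nonsingular, so (1) has a unique solution $x^\star$.

Bai, Golub, and Ng [2] solved (1) by alternating between the Hermitian and skew-Hermitian parts of $A$, in the manner of Peaceman and Rachford [7]. This is the *Hermitian and skew-Hermitian* splitting (HSS) method. They later allowed a normal matrix in place of the Hermitian part [3]. Bai, Golub, Lu, and Yin [1] went on to admit every *positive-definite and skew-Hermitian* splitting (PSS)

$$A=P+S,\qquad S^*=-S. \tag{2}$$

Here $P$ is automatically positive definite, since $\operatorname{Re}(z^*Sz)=0$ for all $z$. Their main result [1, Theorem 2.3] bounds the spectral radius of the PSS iteration matrix and establishes convergence for every shift $\alpha>0$.

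The proof in [1] rests on two lemmas: the Cayley transform of $P$ is a strict contraction, and that of $S$ is unitary. The iteration matrix is similar to the product of these transforms, which bounds its spectral radius. The shortest later proof known to us is contained in a more general analysis by Masoudi and Salkuyeh [6, Remark 3.1 and Theorem 3.1]. They express the norm of a Cayley transform through a quotient of quadratic forms and take norms in the eigenvector equation. Both arguments stop at the spectral radius. To obtain convergence, both need the theorem that $\rho(M)<1$ implies $M^k\to0$. That theorem is usually derived from the Jordan or Schur form, and it is the deepest step in either proof.

Our proof obtains the spectral bound and convergence from the same one-line inequality, so this step disappears. The ideas come from earlier work. The identity in Lemma 2.1 is the computation behind Kellogg's lemma [4]; it also underlies [1, Lemma 2.1] and the analysis of monotone splittings by Lions and Mercier [5]. The norm $\|(\alpha I+S)z\|_2$ was used for the HSS method in [2], where contractivity is deduced from the unitary Cayley transform of $S$. For an eigenvector, our inequality (7) is a special case of [6, (3.5)]. What we add is a reduction of these arguments to a single proof that uses only the identity and the definition of the matrix norm.

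Section 2 gives the proof and compares it with the earlier ones. Section 3 applies the theorem to triangular splittings and examines what the bound depends on. Section 4 closes the note.

## 2. The PSS iteration and a proof of its convergence.

Throughout, $\|\cdot\|$ denotes the Euclidean vector norm and the matrix norm $\|X\|=\max_{\|u\|=1}\|Xu\|$, and $\rho(X)$ denotes the spectral radius of $X$.

THE PSS ITERATION METHOD [1]. Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k\ge0$, obtain $x^{(k+1)}$ from $x^{(k)}$ by solving

$$\begin{cases}(\alpha I+P)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-P)x^{(k+\frac12)}+b.\end{cases} \tag{3}$$

Both equations hold when every iterate is replaced by $x^\star$. By subtraction, the errors $e^{(k)}=x^{(k)}-x^\star$ satisfy $e^{(k+1)}=M(\alpha)e^{(k)}$, where

$$M(\alpha)=(\alpha I+S)^{-1}V(\alpha)(\alpha I-S),\qquad V(\alpha)=(\alpha I-P)(\alpha I+P)^{-1}. \tag{4}$$

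The following lemma shows that these inverses exist, and it contains the only computation we need.

LEMMA 2.1. *For $\alpha>0$, $X\in\mathbb C^{n\times n}$, and $z\in\mathbb C^n$,*

$$\|(\alpha I+X)z\|^2-\|(\alpha I-X)z\|^2=4\alpha\operatorname{Re}(z^*Xz). \tag{5}$$

*If $\operatorname{Re}(z^*Xz)\ge0$ for all $z$, then $\alpha I+X$ is nonsingular.*

*Proof.* Subtract the two expansions $\|\alpha z\pm Xz\|^2=\alpha^2\|z\|^2\pm2\alpha\operatorname{Re}(z^*Xz)+\|Xz\|^2$. For the second claim, $Xz=-\alpha z$ gives $0\le\operatorname{Re}(z^*Xz)=-\alpha\|z\|^2$, so $z=0$. $\square$

THEOREM 2.2 ([1, Theorem 2.3]). *Let $A\in\mathbb C^{n\times n}$ be positive definite and split as in* (2)*. Then for every $\alpha>0$,*

$$\rho(M(\alpha))\le\|V(\alpha)\|<1,$$

*and the iteration* (3) *converges to $x^\star$ from every initial vector.*

*Proof.* Write $M=M(\alpha)$ and $V=V(\alpha)$. Choose $y$ so that $(\alpha I+P)y$ is a unit vector at which $V$ attains its norm. Since $y\neq0$, we have $\operatorname{Re}(y^*Py)>0$, and (5) gives

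$$\|V\|=\|(\alpha I-P)y\|<\|(\alpha I+P)y\|=1. \tag{6}$$

For $X=S$ the right-hand side of (5) vanishes. Hence, for every $z$,

$$\|(\alpha I+S)Mz\|=\|V(\alpha I-S)z\|\le\|V\|\,\|(\alpha I-S)z\|=\|V\|\,\|(\alpha I+S)z\|. \tag{7}$$

If $Mz=\lambda z$ with $z\ne0$, then dividing (7) by $\|(\alpha I+S)z\|>0$ gives $|\lambda|\le\|V\|$. Applied to the successive errors, (7) gives

$$\|(\alpha I+S)e^{(k)}\|\le\|V\|^k\,\|(\alpha I+S)e^{(0)}\|\to0, \tag{8}$$

so $e^{(k)}\to0$. $\square$

Table 1 lists the auxiliary results that the earlier proofs require. For a fair comparison, the argument of [6] is specialized to the shift $\alpha I$ and the splitting (2), and its steps that serve only the general case are ignored. All three proofs expand squared norms, and all use the fact that the maximum defining a matrix norm is attained.

TABLE 1. *Auxiliary results used to prove Theorem* 2.2.

| Auxiliary result | [1] | [6] | Here |
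|---|---|---|---|
| The Cayley transform of $S$ is unitary | yes | no | no |
| $M(\alpha)$ is similar to a product of Cayley transforms | yes | no | no |
| A formula for the norm of $V(\alpha)$ through a quotient of quadratic forms | no | yes | no |
| The two factors of $V(\alpha)$ commute | no | yes | no |
| $\rho(M)<1$ implies $M^k\to0$ | yes | yes | no |

For the spectral inequality alone, the gain over [6] is slight. The substantial saving is the last row, which concerns the convergence assertion. It also yields the estimate (8) at every step, whereas a bound on the spectral radius controls only the asymptotic rate.

## 3. Application to triangular splittings.

Write $A=L+D+U$, where $D$ is the block diagonal part of $A$ for a partition with square diagonal blocks, and $L$ and $U$ are the strictly block lower and upper triangular parts. The four *block triangular and skew-Hermitian* splittings (BTSS) of [1] are obtained by setting $P=A-S$ and taking $S$ to be one of

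$$U-U^*,\qquad L-L^*,\qquad \tfrac12(D-D^*)+U-U^*,\qquad \tfrac12(D-D^*)+L-L^*.$$

Each of these matrices is skew-Hermitian. Thus Theorem 2.2 and (8) hold for all four methods whenever $A$ is positive definite and $\alpha>0$.

The bound $\|V(\alpha)\|$ is determined by $P$ and $\alpha$, and does not involve $S$. When $P$ is normal, with eigenvalues $\lambda_1,\dots,\lambda_n$, unitary diagonalization gives

$$\|V(\alpha)\|=\max_{1\le j\le n}\left|\frac{\alpha-\lambda_j}{\alpha+\lambda_j}\right|,$$

which is the bound of [2, 3].

In the abstract of [1], and in the discussion following its Theorem 2.3, the bound is said to depend on $P$ only through its spectrum. This assertion is not part of the theorem, and it can fail when $P$ is not normal.

*Example* 3.1. For $0\le t<1$, consider the triangular splitting

$$A=\begin{bmatrix}1&1\\2t-1&1\end{bmatrix}=\begin{bmatrix}1&0\\2t&1\end{bmatrix}+\begin{bmatrix}0&1\\-1&0\end{bmatrix}=P+S.$$

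The Hermitian part of $A$ has eigenvalues $1\pm t$, so $A$ is positive definite. With $\alpha=1$, (4) gives

$$V(1)=\begin{bmatrix}0&0\\-t&0\end{bmatrix},\qquad M(1)=\frac t2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Therefore $\rho(M(1))=\|V(1)\|=t$, while the spectrum of $P$ is $\{1\}$ for every $t$. The bound of Theorem 2.2 is attained here. Moreover, no bound less than one that depends only on $\alpha$ and the spectrum of $P$ can hold for all PSS iterations.

## 4. Concluding remarks.

The PSS convergence theorem follows from two uses of the identity (5). With $X=P$, it shows that $\|V(\alpha)\|<1$. With $X=S$, it shows that each iteration reduces the error by at least this factor in the norm $\|(\alpha I+S)z\|$. The bound on the spectral radius is the same estimate applied to an eigenvector. The argument does not identify the shift that minimizes $\rho(M(\alpha))$, a separate problem raised in [1].
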